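# Total Variation Limits for Isotonic Regression at the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic regression estimator evaluated at distance $cn^{-a}$ from the boundary is known to converge weakly for each fixed $c>0$ and $a\in(0,1)$. We approximate the law of the whole fitted step function, including the number, locations and sizes of its jumps, in total variation. If the errors have a regular conditional density and $2+\delta$ moments, $\delta\le1$, one white noise approximation holds jointly over all corrections with $a$ in a compact subset of $((1-\delta)/3,1)$, with an explicit error bound. Neither endpoint of this range can be moved. The known limits then hold in total variation, as processes, for every $a\in(0,1)$. We also find the limit law of the uncorrected estimator and apply the results to data-driven corrections in regression discontinuity designs.

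**JEL classification:** C14, C31.

## 1 Introduction

A regression discontinuity design identifies a causal effect from the values of two regression functions at the edge of their supports; see Hahn, Todd, and van der Klaauw (2001). When these functions are monotone, isotonic least squares is a natural estimator. It is inconsistent at the edge, so it has to be evaluated a short distance inside the support.

Its interior limit law goes back to Brunk (1970) and Wright (1981). Kulikov and Lopuhaä (2006) analyze boundary corrections for a monotone density, and Zhao and Woodroofe (2012) for a monotone trend. For random designs, Babii and Kumar (2023, Theorem 2.1) find the weak limit of $\hat m(cn^{-a})$ in the regimes $a<1/3$, $a=1/3$ and $1/3<a<1$. Mallick, Sarkar, and Kuchibhotla (2023) obtain interior weak limits for general local shapes. The closest quantitative result is due to Han and Kato (2022), who bound the Kolmogorov distance at a single point for sub-exponential errors independent of the design. When $m'(0)>0$, they cover $a\in(0,1/3]\cup[2/3,1)$, with rate $n^{-1/3}$ up to logarithms at $a=1/3$.

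These results treat one deterministic correction at a time. They do not cover a correction chosen after inspecting the fit over many scales. Even functional weak convergence does not control the number of jumps of the fit or the lengths of its blocks, because a very small jump can split a block.

In this paper, we bound the total variation distance between the isotonic fit on a window and its white noise counterpart. The window may span all three regimes. With third moments it may contain of order $n^{1/3-a}$ blocks, for any small $a>0$. The bound applies to every measurable statistic of the fit on the window, and it allows heteroskedasticity. It requires one condition that weak convergence does not, namely a regular conditional density of the errors. We are not aware of an earlier total variation approximation of this kind, even at a single point.

The data themselves are not close to Gaussian in total variation, so the proof uses the structure of the estimator. The joint density of its blocks is a product of excursion weights, as in the descriptions of convex minorants by Groeneboom (1983, 1989) and Abramson and Pitman (2011). Each weight depends on the error law, even in the limit, through a mean ladder height at each of its ends. At a knot two such factors meet, and by Spitzer's identity their product is half the variance.

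The main technical task is to estimate these weights accurately enough to sum the errors over all blocks. For identically distributed steps, see Caravenna (2005), Grama and Xiao (2025), and Denisov, Tarasov, and Wachtel (2026). For survival probabilities with unequal steps, see Denisov, Sakhanenko, and Wachtel (2018). We need a local estimate with a rate, unequal steps and a varying drift, and we prove one. It uses three known ideas: comparison with Brownian motion in a boundary problem (Nagaev, 1970), correction by the mean overshoot (Siegmund, 1979), and splitting a path with time reversal (Denisov and Wachtel, 2015).

Section 2 states the results, Section 3 applies them to discontinuity designs, and Section 4 concludes. Proofs are in the Appendix, and the excursion estimate is proved in the Supplementary Material.

## 2 Isotonic regression near the boundary

### 2.1 Estimator and its white noise counterpart

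Let $Y=m(X)+\varepsilon$ with $\mathbb E[\varepsilon|X]=0$, where $X\in[0,1]$ has a continuous distribution function $F$. Put $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. The estimator $\hat m$ minimizes $\sum_{i\le n}(Y_i-\phi(X_i))^2$ over non-decreasing $\phi$, and it is interpolated as a left-continuous step function.

Let $D^L_I(Z)(t)$ be the left derivative at $t$ of the greatest convex minorant of $Z$ on $I$. With $W$ a Brownian motion, define

$$
G(t)=\int_0^t m\big(F^{-1}(u/n)\big)\,du+\int_0^t\sigma\big(F^{-1}(u/n)\big)\,dW_u,\qquad m^W(x)=D^L_{[0,n]}(G)(nF(x)).
$$

Let $d_n(x_1,x_2)$ be the total variation distance between the laws of the random functions $\hat m$ and $m^W$ restricted to $(x_1,x_2]$.

### 2.2 Large sample distribution

**Assumption 2.1.** The sample is i.i.d., and for some $\delta\in(0,1]$, $C_0<\infty$ and $x_0\in(0,1]$:

(i) $\mathbb E[|\varepsilon|^{2+\delta}|X]\le C_0$;

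(ii) on $[0,x_0]$, $X$ has a density $f$ with values in $[1/C_0,C_0]$;

(iii) for $x\in[0,x_0]$, the error given $X=x$ has a density $g_x$, and for $x,x'\in[0,x_0]$ and $|h|\le1$,
$$\int(1+e^2)\,|g_{x'}(e+h)-g_x(e)|\,de\le C_0(|h|+|x-x'|);$$

(iv) the difference quotients of $m$ on $[0,x_0]$ lie in $[1/C_0,C_0]$;

(v) $m$ is non-decreasing on $[0,1]$.

Only (iii) goes beyond the conditions of Babii and Kumar (2023, Assumption 2.1). It holds if $\varepsilon=\sigma(X)\xi$, where $\sigma$ is positive and Lipschitz and $\xi$ is independent of $X$, with a bounded unimodal density and finite variance. Some condition of this kind is unavoidable: with a binary outcome the fit takes rational values, whereas the limit laws are continuous.

**Theorem 2.1.** *Under Assumption 2.1, for every $\eta\in(0,\delta/3)$ there is $C=C(\eta,\delta,C_0,x_0)$ such that, for all $n$ and $0<x_1<x_2\le x_0/2$,*

$$
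d_n(x_1,x_2)\le C\Big\{(nx_1)^{-\delta/2+\eta}+n^{-\delta/3+\eta}\big(1+n^{1/3}(x_2-x_1)\big)\Big\}.
$$

*In particular,*

$$
d_n(n^{-a_1},n^{-a_2})\to0\qquad\text{whenever }\ \frac{1-\delta}{3}<a_2<a_1<1 .
$$

*If $x_2-x_1\le Kn^{-1/3}$, the bound also holds when $\sigma$ is replaced by the constant $\sigma(x_1)$ in $G$. In that case $C$ depends on $K$ as well.*

The first term comes from the short blocks next to the boundary. The second is an error of about $n^{-\delta/3}$ for each remaining block. With third moments, the joint approximation covers any compact range of exponents in $(0,1)$, and $d_n(c_1n^{-1/3},c_2n^{-1/3})=O(n^{-1/3+\eta})$.

The next result strengthens Theorem 2.1 of Babii and Kumar (2023) in each regime. It holds for every $\delta>0$.

**Corollary 2.1.** *Let Assumption 2.1 hold, let $f(0)=\lim_{x\downarrow0}f(x)$ exist, and let $m$ be continuously differentiable near zero. Put*
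$$\mathbb G_a(t)=\sqrt{\sigma^2(0)/f(0)}\,W_t+\tfrac12m'(0)t^2\,\mathbf 1\{a\le1/3\},$$
*with $W$ two-sided. The following processes converge in total variation.*

*(i) For $a\in(0,1/3)$ and $c,K>0$,*
$$\Big(n^{1/3}\{\hat m(cn^{-a}+un^{-1/3})-m(cn^{-a})\}\Big)_{u\in(-K,K]}\to\Big(D^L_{\mathbb R}(\mathbb G_a)(u)\Big)_{u\in(-K,K]}.$$

*(ii) For $a\in[1/3,1)$ and $0<c_1<c_2$,*
$$\Big(n^{(1-a)/2}\{\hat m(cn^{-a})-m(0)\}\Big)_{c\in(c_1,c_2]}\to\Big(D^L_{[0,\infty)}(\mathbb G_a)(c)\Big)_{c\in(c_1,c_2]}.$$

Evaluating at one point and using Brownian scaling gives their limits.

**Remark 2.1.** Theorem 2.1 also transfers results about jumps. Take $X$ uniform, $m(x)=2x$, $\sigma\equiv1$ and $(1-\delta)/3<a<1/3$. By Lemma A.1, with probability tending to one the jumps of $m^W$ in $(n^{-a},2n^{-a}]$ correspond to the vertices of the convex minorant of $W_t+t^2$ in an interval of length $n^{1/3-a}$. Groeneboom (2011, Theorem 1.3) proves a central limit theorem for their number. He counts by slope, which changes the count by $O_P(1)$. Hence the number of jumps of $\hat m$ in this window is asymptotically normal with mean $k_1n^{1/3-a}$ and variance $k_2n^{1/3-a}$, where $k_1\approx2.108$ and $k_2\approx1.03$ are his constants.

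### 2.3 Range of validity

Babii and Kumar (2023) ask for the exact behavior of $\hat m(X_{(1)})$. Localization and classical fluctuation theory give the answer. Let $S_j$ be a random walk with step density $g_0$ and $S_0=0$, and put
$$\zeta_k=\max_{0\le i<k}\ \inf_{j\ge k}\ \frac{S_j-S_i}{j-i}.$$

**Proposition 2.1.** *Under Assumption 2.1, for fixed $k$, $(\hat m(X_{(i)})-m(0))_{i\le k}\to(\zeta_i)_{i\le k}$ in total variation. In particular, for $u<0$,*
$$\Pr\big(\hat m(X_{(1)})-m(0)>u\big)\to\exp\Big\{-\sum_{j\ge1}j^{-1}\Pr(S_j\le ju)\Big\}.$$
*If $f(0)$ exists, then $\hat m(c/n)-m(0)\to\zeta_{1+\Pi}$ in total variation, where $\Pi$ is an independent Poisson variable with mean $cf(0)$.*

This leads to the first half of the next result, which shows that the endpoints $1$ and $(1-\delta)/3$ in Theorem 2.1 are sharp.

**Theorem 2.2.** *(i) If Assumption 2.1 holds and $f(0)$ exists, then $\liminf_n d_n(c_1/n,c_2/n)>0$ for all $0<c_1<c_2$.*

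*(ii) If $0<a<(1-\delta)/3$, some distribution satisfying Assumption 2.1 with this $\delta$ has $d_n(n^{-a},2n^{-a})\to1$.*

## 3 Regression discontinuity designs

Consider a sharp design with cutoff zero and effect $\theta=m(0+)-m(0-)$. Suppose that Assumption 2.1 holds for $(Y,X)$ given $X\ge0$ and for $(-Y,-X)$ given $X<0$. Let $\hat m_\pm$ be the two fits, the left one being defined by reflection. Consider

$$\hat\theta=\hat m_+(\hat x_+)-\hat m_-(-\hat x_-),$$

where $\hat x_\pm\in(x_1,x_2]$ are arbitrary measurable functions of the two fits on $\{x_1<|x|\le x_2\}$. They may depend, for instance, on block lengths or jump counts.

Given the sample sizes $n_\pm$ on the two sides, the subsamples are independent and i.i.d. Total variation is subadditive over products and does not increase under measurable maps. Therefore the conditional law of $\hat\theta-\theta$ is within $d_{n_+}(x_1,x_2)+d_{n_-}(x_1,x_2)$ of the law obtained by applying the same rule to two independent white noise fits. No continuity of the selection rule is needed.

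## 4 Conclusion

Apart from its first few blocks, the isotonic fit near the boundary depends asymptotically on the error law only through its variance. This holds in total variation, on windows whose admissible length is determined by the number of moments. We have not treated windows of fixed length or regression functions that are flat at the boundary, and we have not removed the loss $\eta$ from the bound.

## References

Abramson, J., and J. Pitman (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20.

Babii, A., and R. Kumar (2023). Isotonic regression discontinuity designs. *J. Econometrics* 234, 371–393. arXiv:1908.05752.

Barbour, A. D., and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Bobkov, S. G., G. P. Chistyakov, and F. Götze (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159. Numbering as in arXiv:1204.6650.

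Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*.

Caravenna, F. (2005). A local limit theorem for random walks conditioned to stay positive. *Probab. Theory Related Fields* 133.

Denisov, D., A. Sakhanenko, and V. Wachtel (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* 46.

Denisov, D., A. Tarasov, and V. Wachtel (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

Denisov, D., and V. Wachtel (2015). Random walks in cones. *Ann. Probab.* 43.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed.

Fuk, D. Kh., and S. V. Nagaev (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.

Grama, I., and H. Xiao (2025). Local limit theorems for conditioned random walks by the heat kernel approximation. arXiv:2509.14009.

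Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* 11.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16.

Hahn, J., P. Todd, and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Han, Q., and K. Kato (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* 32.

Kulikov, V. N., and H. P. Lopuhaä (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* 34.

Ladyzhenskaya, O. A., V. A. Solonnikov, and N. N. Ural'tseva (1968). *Linear and Quasi-linear Equations of Parabolic Type*.

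Last, G., and M. Penrose (2017). *Lectures on the Poisson Process*.

Mallick, S., S. Sarkar, and A. K. Kuchibhotla (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

Nagaev, S. V. (1970). On the speed of convergence in a boundary problem, I. *Theory Probab. Appl.* 15.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11.

Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* 9.

Zhao, O., and M. Woodroofe (2012). Estimating a monotone trend. *Statist. Sinica* 22.

# APPENDIX

## A.1 Preliminaries

We use the scale $t=nF(x)$, in which the design is uniform on $[0,n]$. Write $\mu(t)$, $\hat\mu(t)$ and $Q_t$ for the regression function, the fit and the error law. Write $dG=\mu\,dt+\sqrt v\,dW$, so that $v(t)$ is either $\mathrm{Var}(Q_t)$ or the constant $\sigma^2(x_1)$. For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm and put $\|\nu\|_*=\int(1+e^2)\,|\nu|(de)$.

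On $[0,nF(x_0)]$, the difference quotients of $\mu$ lie in $[1/(Cn),C/n]$, and $\|Q_t-Q_{t'}\|_*\le C|t-t'|/n$. The error densities have total variation at most $C_0$. Hence they are bounded, and their variances are bounded away from zero. Put $L_n=n^{2/3}$ and $L(t)=t\wedge L_n$.

We use the maximal form of the Fuk–Nagaev (1971) inequality. For independent centered $\xi_i$ with bounded $(2+\delta)$th moments,

$$
\Pr\Big(\max_{j\le k}\Big|\sum_{i\le j}\xi_i\Big|>x\Big)\le Ckx^{-2-\delta}+Ce^{-x^2/(Ck)}.\tag{A.1}
$$

**Lemma A.1.** *The following hold for the sample, for a sample with a unit-rate Poisson design, and for white noise.*

*(a) If $\hat\mu(t)<\hat\mu(t')$, then deleting the data after $t'$ does not change the fit up to $t$. Deleting the data up to $t$ does not change the fit from $t'$ on.*

*(b) Let $t\ge1$, and let $t+L(t)$ lie in the observation interval and below $nF(x_0)$. For $z>0$,*
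$$\Pr\big(|\hat\mu(t)-\mu(t)|>zL(t)^{-1/2}\big)\le CL(t)^{-\delta/2}+Ce^{-z^2/C}.$$
*For white noise the first term is absent.*

*Proof.* In (a), the convex minorant has a vertex in $[t,t')$, and the least squares problem splits there.

For (b), write $L=L(t)$. We may take $z$ large, so that $\mu(t+L)-\mu(t)\le CL/n\le zL^{-1/2}/2$. Except with probability $2e^{-L/8}$, both $(t-L,t)$ and $(t,t+L)$ contain at least $L/2$ observations. By the min-max formula, $\hat\mu(t)>\mu(t)+zL^{-1/2}$ then implies that, for some $k\ge L/2$, the last $k$ errors before $t+L$ have average above $zL^{-1/2}/2$. Condition on the design, apply (A.1) to dyadic ranges of $k$, and sum. The lower tail is symmetric, starting from $t-L$. For white noise use the Gaussian maximal inequality. ∎

We next state the excursion estimate. Fix $\delta\in(0,1)$, an interval $[0,\ell]$ with $\ell\ge6$, centered laws $Q_t$, and functions $b,v$. Let $Z$ jump at the times of a unit-rate Poisson process, with independent jumps $J_t=\xi_t+b(t)$, $\xi_t\sim Q_t$. Let $\tau$ be the first time that $Z<0$, and let $\mathsf n$ be the number of jumps in $[0,\ell]$. With $\chi$ the density of $-J_\ell$, put

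$$
B=\Pr\nolimits_0(\tau>\ell),\qquad q=\mathbb E_0\big[(\mathsf n+1)\chi(Z_\ell);\,\tau>\ell\big].
$$

Let $A$ be the analogue of $B$ when an extra jump is made at time zero.

Let $H_{t,t'}$ be the transition operator of the diffusion $b\,dt+\sqrt v\,dW$ killed at zero, with kernel $h_{t,t'}(y,z)$. Put

$$
B^*=\partial_yH_{0,\ell}1(0),\qquad q^*=\ell\,\partial_z\partial_yh_{0,\ell}(0,0).
$$

For a random walk with step law $Q$, let $V(Q)$ and $\hat V(Q)$ be the mean absolute values of its first negative and first positive positions. If $Q$ is continuous and centered with finite variance, Spitzer's identity (Feller, 1971, Section XVIII.5) gives

$$
V(Q)\hat V(Q)=\mathrm{Var}(Q)/2.\tag{A.2}
$$

**Proposition A.1.** *Let $\gamma>0$ be small enough, depending on $\delta$. Suppose that $\int|e|^{2+\delta}Q_t(de)\le C_0$, that $\|Q_t*\delta_h-Q_t\|_*\le C_0|h|$ for $|h|\le1$, and that $1/C_0\le v\le C_0$. Suppose also that, for some $\Lambda\ge\ell^\gamma$ and $r\in[\ell^{2/3},\ell]$,*

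$$
|b(t)|+|v(t)-\mathrm{Var}(Q_t)|\le\frac{\Lambda}{\sqrt\ell},\quad \mathrm{Lip}(b)\le\frac{\Lambda}{\ell^{3/2}},\quad \mathrm{Lip}(v)\le\frac\Lambda\ell,\quad \|Q_t-Q_{t'}\|_*\le\frac{\Lambda|t-t'|}{r^{3/2}}.
$$

*Then $V(Q_t),\hat V(Q_t)\le C$ and $0\le B^*,q^*\lesssim\ell^{-1/2}$, and*

$$
|A-V(Q_0)B^*|+|B-V(Q_0)B^*|+|q-V(Q_0)\hat V(Q_\ell)q^*|\lesssim\ell^{-1/2}r^{-\delta/2}.
$$

*Here $\lesssim$ hides a factor $C\Lambda^{\kappa}$, where $C=C(\gamma,\delta,C_0)$ and $\kappa$ depends only on $\delta$.*

Below, $\kappa$ may change from line to line, but it never depends on $\gamma$.

## A.2 Proofs of main results

### Proof of Theorem 2.1

Because of the loss $\eta$, we may assume $\delta<1$. We may also assume that $n$ and $nx_1$ are large. Fix a small $\gamma$, and put $\lambda(t)=L(t)^\gamma$, $\lambda_n=L_n^\gamma$ and $D=C_1\lambda_nL_n$, where $C_1$ is a large constant.

**Step 1: localization.** Start from $T_i=nF(x_i)$. Enlarging the window cannot decrease the distance, so replace $T_2$ by $T_2\vee L_n$. Put $T=T_2+2D$. Put $T_0=T_1-D$ if $T_1\ge2D$, and $T_0=0$ otherwise.

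By Lemma A.1 with $z=\lambda_n$, deleting the data outside $(T_0,T]$ changes either fit on the window with probability at most $CL_n^{-\delta/2}$. Move the origin to $T_0$, and then replace $T_1$ by $T_1\wedge L_n$. We now have data on $(0,T]$, with

$$
\min(nx_1/C_0,L_n)\le T_1\le L_n\le T_2,\qquad T=T_2+2D\le C\{n(x_2-x_1)+\lambda_nL_n\}.
$$

The laws $\mathrm{Bin}(n,T/n)$ and $\mathrm{Poisson}(T)$ are within $T/n=TL_n^{-3/2}$ in total variation (Barbour and Hall, 1984). At this cost we take the design to be a unit-rate Poisson process on $(0,T]$. It suffices to bound the remaining distance by $C\mathcal R$, where

$$
\mathcal R=T_1^{-\delta/2+\kappa\gamma}+TL_n^{-1-\delta/2+\kappa\gamma},
$$

and then to choose $\gamma$ small in terms of $\eta$.

**Step 2: the density of the blocks.** Write the blocks meeting the window as $(t_{j-1},t_j]$, $1\le j\le R$, with levels $s_1<\dots<s_R$. Here $t_j$ is the last observation point of the block, $t_0\le T_1<t_1$, and $t_{R-1}<T_2\le t_R$.

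For a level $s$, define the following quantities as in Proposition A.1:

- $q(t,t',s)$, from the jumps $Y_i-s$ on $(t,t']$;
- $B(t,s)$, from the jumps $Y_i-s$ on $(t,T]$;
- $A(t,s)$, from the jumps $s-Y_i$, read backward from an observation at $t$ down to time zero.

Let $q^*(t,t',s)$, $B^*(t,s)$ and $A^*(t,s)$ be their diffusion counterparts.

Up to null events, observation points $t_0<\dots<t_R$ are consecutive block ends exactly when four conditions hold:

- the block averages $s_j$ increase;
- the partial sums of $Y_i-s_j$ within each block are non-negative;
- the backward sums of $s_1-Y_i$ from $t_0$ are non-negative;
- the forward sums of $Y_i-s_R$ after $t_R$ are non-negative.

Apply the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). In each block, change variables from the last response to the block average. The Jacobian is the number of observations in the block. On $\{t_0>0\}$, the configuration therefore has Lebesgue density

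$$
p=A(t_0,s_1)\prod_{j=1}^Rq(t_{j-1},t_j,s_j)\;B(t_R,s_R).\tag{A.3}
$$

By the same argument, single blocks $(t,t',s)$ with $t>0$ have intensity $A(t,s)q(t,t',s)B(t',s)$. The initial block has intensity $q(0,t',s)B(t',s)$.

**Step 3: the white noise law.** Define

$$
p^*=A^*(t_0,s_1)\prod_{j=1}^Rq^*(t_{j-1},t_j,s_j)\;B^*(t_R,s_R)\prod_{j=0}^R\frac{v(t_j)}2 .
$$

We claim that the law of the white noise fit on the window dominates the measure on step functions induced by $p^*$.

Keep $n$ fixed. Consider a Poisson design of rate $N$ with responses $\mu(t)+\sqrt{Nv(t)}\,\xi$, where $\xi$ is standard normal. As $N\to\infty$, its cumulative sum diagram, divided by $N$, converges weakly in the uniform norm to $(t,G(t))$. Convex minorants then converge uniformly, and their slopes converge almost everywhere and boundedly on $[T_1,T_2]$. So the fits converge in law in $L^1(T_1,T_2)$. On monotone left-continuous functions, the Borel sets of this space are generated by evaluations.

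As in (A.3), the block density is $p_N=N^{R+1}A_N\prod_jq_{N}\,B_N$. Fix a configuration, multiply time by $N$, and divide the jumps by $\sqrt N$. On an interval of original length $\ell$, Proposition A.1 applies with length $N\ell$, $r=(N\ell)^{2/3}$ and $\Lambda=O(N^\gamma)$. By symmetry and (A.2), $V=\hat V=\sqrt{v/2}$. If $\kappa\gamma<\delta/3$, Brownian scaling gives

$$
\sqrt N A_N\to\sqrt{v(t_0)/2}\,A^*,\qquad \sqrt N B_N\to\sqrt{v(t_R)/2}\,B^*,\qquad Nq_N\to\tfrac12\sqrt{v(t_{j-1})v(t_j)}\,q^*.
$$

In the last limit, one factor $N^{-1/2}$ comes from rescaling the density of the final jump. Thus $p_N\to p^*$ pointwise. Fatou's lemma, applied with non-negative bounded continuous functionals of the fit, proves the claim.

**Step 4: typical blocks.** Apply Lemma A.1(b), with $z=\lambda(t)$, on the grid that starts at $T_1$ and moves from $t$ to $t+L(t)$. By monotonicity, except with probability $C\mathcal R$,

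$$
|\hat\mu(t)-\mu(t)|\le C\lambda(t)L(t)^{-1/2}\qquad\text{for all }t\in[T_1,T_2+D].
$$

The constant in this display does not depend on $C_1$. Since the slope of $\mu$ is at least $1/(Cn)$, on this event every block $(t,t',s)$ meeting the window satisfies

$$
T_1<t'\le T_2+D,\qquad t'-t\le C\lambda L,\qquad |s-\mu(t')|\le C\lambda L^{-1/2},\tag{A.4}
$$

where $L=L(t')$ and $\lambda=\lambda(t')$. Let $\mathcal G$ be the set of triples satisfying (A.4).

For such a triple, Proposition A.1 applies on every interval within distance $C\lambda L$ of $t'$, with $r=\ell$ and $\Lambda=C\lambda^2$. Indeed, on such an interval $|\mu-s|\le C\lambda L^{-1/2}$, and all Lipschitz constants are at most $C/n\le CL^{-3/2}$. When $v$ is the constant $\sigma^2(x_1)$, we also have $|v-\mathrm{Var}(Q_t)|\le CT/n\le C\lambda L^{-1/2}$. From now on, $\lesssim$ hides a factor $CL^{\kappa\gamma}$.

Put $\hat V_t=\hat V(Q_t)$ and $V_t=V(Q_t)v(t)/\mathrm{Var}(Q_t)$, and define

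$$
\bar A(t,s)=\hat V_tA^*(t,s),\qquad \bar q(t,t',s)=V_t\hat V_{t'}q^*(t,t',s),\qquad \bar B(t',s)=V_{t'}B^*(t',s).
$$

By (A.2), $V_t\hat V_t=v(t)/2$, so $p^*=\bar A\prod_j\bar q\;\bar B$. Also $|V_t-V(Q_t)|\lesssim L^{-1/2}$. With $\ell=t'-t$, we obtain on $\mathcal G$

$$
\begin{aligned}
q&\lesssim(1+\ell)^{-1/2},& (q-\bar q)_+&\lesssim(1+\ell)^{-(1+\delta)/2},\\
A&\lesssim(1+t\wedge L)^{-1/2},& (A-\bar A)_+&\lesssim(1+t)^{-(1+\delta)/2}\quad\text{if }t\le T_1,\\
B&\lesssim L^{-1/2},& (B-\bar B)_+&\lesssim L^{-(1+\delta)/2}\quad\text{if }t'\ge T_2.
\end{aligned}
$$

The bounds on $A$ and $B$ in the left column use survival over the horizons $t\wedge L$ and $L$. For intervals shorter than $6$ we use $A\le1$, $q\le C$ and $\bar A,\bar q\ge0$.

**Step 5: summing the errors.** For non-negative numbers $u_i$ we have $(1-\prod u_i)_+\le\sum(1-u_i)_+$. Apply this to the factors of $p^*/p$, and take expectations using the single-block intensities of Step 2. By Step 3, the distance is at most $C\mathcal R+I_0+I_1+I_2+I_3$, where

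$$
I_1=\int_{\mathcal G}A\,(q-\bar q)_+B,\qquad I_2=\int_{\mathcal G,\,t\le T_1}(A-\bar A)_+\,qB,\qquad I_3=\int_{\mathcal G,\,t'\ge T_2}Aq\,(B-\bar B)_+,
$$

and $I_0$ is the integral of $q(0,t',s)B(t',s)$ over $(0,t',s)\in\mathcal G$.

The range of $s$ has length $\lesssim L^{-1/2}$. Splitting at $t=L/2$ shows that, for $\vartheta\in\{0,\delta\}$,

$$
\int_{(t'-C\lambda L)_+}^{t'}(1+t\wedge L)^{-1/2}(1+t'-t)^{-(1+\vartheta)/2}\,dt\lesssim L^{-\vartheta/2}.
$$

Hence

$$
I_1\le C\int_{T_1}^TL(t')^{-1-\delta/2+\kappa\gamma}\,dt'\le C\mathcal R,\qquad I_3\le CDL_n^{-1-\delta/2+\kappa\gamma}\le C\mathcal R .
$$

In $I_0$ and $I_2$ we have $L\le t'\lesssim L$. Splitting at $t=t'/2$ gives

$$
\int_0^{T_1}(1+t)^{-(1+\delta)/2}(1+t'-t)^{-1/2}\,dt\le CT_1^{(1-\delta)/2}(t')^{-1/2}.
$$

Therefore

$$
I_0+I_2\le CT_1^{(1-\delta)/2}\int_{T_1}^\infty(t')^{-3/2+\kappa\gamma}\,dt'\le C\mathcal R.\qquad∎
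$$

### Proof of Corollary 2.1

Put $\bar a=a\vee1/3$. Let $x_n=cn^{-a}$ in (i) and $x_n=0$ in (ii). By the last part of Theorem 2.1, we may replace $\hat m$ by a white noise fit with constant variance $\sigma_n^2\to\sigma^2(0)$.

Substitute $t=nF(x_n)+l_nu$, where $l_n=f(0)n^{1-\bar a}\sigma_n^2/\sigma^2(0)$. The centered and normalized fit becomes $\Theta_n\circ\varphi_n$, where
$$\varphi_n(u)=n\{F(x_n+un^{-\bar a})-F(x_n)\}/l_n.$$
Here $\Theta_n$ is the slope of the convex minorant of a process with the same constant diffusion coefficient as $\mathbb G_a$. Its drift converges locally uniformly to that of $\mathbb G_a$. By the Cameron–Martin theorem, this process converges to $\mathbb G_a$ in total variation on $\{|u|\le M\}$, for every $M$.

Let $I$ be a compact interval slightly larger than the window, inside the open domain. We claim that deleting the data with $|u|>M$ leaves $\Theta_n$ unchanged on $I$, with probability tending to one as $n\to\infty$ and then $M\to\infty$. For $a\le1/3$ this follows from Lemma A.1, because the limiting drift is unbounded.

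For $a>1/3$, Lemma A.1(b) gives $\Theta_n(M)\ge-O_P(M^{-1/2})$. Also, $\Theta_n(\max I)$ is at most the corresponding slope computed on $[0,M']$. As $n\to\infty$ and then $M'\to\infty$, that slope converges in law to a strictly negative variable. Lemma A.1(a) now proves the claim.

The limiting minorant has vertices arbitrarily far out, so the same localization holds for its slope process $\Theta$. Thus $\Theta_n\to\Theta$ in total variation on $I$.

The process $\Theta$ has finitely many jumps on $I$. Given their number, their locations and the levels have a joint density, by the jump-process descriptions in Groeneboom (1983) and Groeneboom (1989, Theorem 4.1). Locally uniformly, $\varphi_n$ tends to the identity and $\varphi_n'$ tends to one. The densities of $\Theta\circ\varphi_n$ therefore converge in $L^1$, as one sees by approximating with continuous compactly supported functions. ∎

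### Proof of Proposition 2.1

Let $\hat m_j$ be the fit from the first $j\ge k$ ordered observations. Given the design, these responses minus $m(0)$ are within $CjX_{(j)}=o_P(1)$ in total variation of an i.i.d. sample from $g_0$.

For the i.i.d. sample, the first $k$ fitted values equal $\zeta_1,\dots,\zeta_k$ for all large $j$, and $\zeta_k<0$. This is because the walk oscillates while $S_j/j\to0$, so each infimum is negative and attained.

The min-max formula gives $\hat m(X_{(k)})\le\hat m_j(X_{(k)})$. Together with (A.1), it also gives $\hat m(X_{(j)})\ge m(0)-O_P(j^{-1/2})$, uniformly in $n$. So $\hat m(X_{(k)})<\hat m(X_{(j)})$ with probability tending to one as $n\to\infty$ and then $j\to\infty$. Lemma A.1(a) gives the convergence, conditionally on the design.

The displayed formula is the Sparre Andersen–Spitzer formula for $\Pr(S_j-ju>0\text{ for all }j\ge1)$; see Feller (1971, Section XII.7). The last claim follows because the number of design points below $c/n$ is asymptotically Poisson. ∎

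### Proof of Theorem 2.2

(i) Fix $u<0$. By Proposition 2.1, $\Pr(\hat m(c/n)-m(0)\le u)$ tends to $\Psi(c)=\Pr(\zeta_{1+\Pi}\le u)$. This Poisson mixture is an entire function of $c$. Moreover $\Psi(0)<1$, since a walk with positive drift stays positive with positive probability.

The process $G(t)-(m(0)+u)t$ has drift at least $|u|$, and it converges locally uniformly to $\sigma(0)W_t-ut$. Its minimizer is therefore tight and converges in law. By the switching relation, $\Pr(m^W(c/n)-m(0)\le u)$ tends to
$$\Psi^W(c)=\Pr\Big(\operatorname*{arg\,min}_{t\ge0}\{\sigma(0)W_t-ut\}\ge cf(0)\Big).$$
With $w=|u|/\sigma(0)$ and $\Phi$ the standard normal distribution function, this minimizer has the classical density $2w\{t^{-1/2}\Phi'(w\sqrt t)-w\Phi(-w\sqrt t)\}$. So $\Psi^W$ is analytic on $(0,\infty)$, and $\Psi^W(0+)=1$. Hence $\Psi$ and $\Psi^W$ differ at some point of $(c_1,c_2)$.

(ii) Take $X$ uniform, $m(x)=x$, and independent Student errors with $\nu\in(2+\delta,3(1-a))$ degrees of freedom. Choose $\epsilon\in(0,1/3-a)$ with $\nu(1/3+3\epsilon)<1-a$. Let $E_n$ be the set of functions that stay within $n^{\epsilon-1/3}$ of $m$ on the window. Lemma A.1(b), applied on a grid, gives $\Pr(m^W\in E_n)\to1$.

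With probability tending to one, some error in the middle third of the window exceeds $n^{1/3+3\epsilon}$. Take the leftmost one. The errors after it are still i.i.d. If $\hat m\in E_n$, its block ends within distance $2n^{\epsilon-1/3}$. Except with vanishing probability, this stretch contains at most $3n^{2/3+\epsilon}$ observations.

The sum of the residuals from any observation to the end of its block is non-positive. Here that sum is at least
$$n^{1/3+3\epsilon}-3n^{1/3+2\epsilon}-O_P(n^{1/3+\epsilon/2}),$$
by Kolmogorov's inequality. Hence $\Pr(\hat m\in E_n)\to0$. ∎

# SUPPLEMENTARY MATERIAL

## SM.1 Proof of Proposition A.1

We may assume that $\Lambda$ exceeds a large constant. Note that $\log\ell\lesssim1$.

Let $K_{t,t'}$ be the transition operator of $Z$ killed at $\tau$. It equals $e^{-(t'-t)}$ times the identity, plus an operator with kernel $k_{t,t'}(y,z)$. We define this kernel pointwise by integrating products of jump densities over the jump times and the intermediate positions. Interchanging $y$ and $z$ in $k$ or $h$ gives the kernel of the time-reversed process with negated increments, which satisfies the same hypotheses.

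Steps 1–3 are written for $[0,d]$. They apply to every subinterval of length $d$, in either direction of time. Let $\rho_t=K_{0,t}(y,\cdot)$.

**Step 1: preliminary bounds.** A sum of three independent variables whose densities have total variation at most $C_0$ has Fisher information at most $3C_0^2/2$ (Bobkov, Chistyakov, and Götze, 2014, Proposition 4.1). By Stam's inequality, reciprocal Fisher information is superadditive. The total variation of a density is at most the square root of its Fisher information. So the density of a sum of $j\ge1$ jumps has total variation at most $C/\sqrt j$. Averaging over $j$, the law $\pi_{0,d}$ of the unkilled increment satisfies

$$
\pi_{0,d}=e^{-d}\delta_0+\text{a density with supremum and total variation at most }C(1+d)^{-1/2}.\tag{S.1}
$$

Let $\psi(w)=w_+^{1-\gamma}$. For some $c_1>0$ and all real $x$,
$$\psi(1+x)\le1+(1-\gamma)x-c_1x^2+C|x|^{2+\delta}.$$
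Hence there are constants $w_0\ge1$ and $c_2>0$ such that

$$
\mathbb E\psi(w+J_t)-\psi(w)\le-c_2w^{-1-\gamma}\qquad\text{for }w_0\le w\le\bar w:=c_2\sqrt d/\Lambda .
$$

Suppose $y+w_0\le\bar w$, and stop $Z+w_0$ when it leaves $[w_0,\bar w]$ or at time $d$. By Dynkin's formula, the probability of leaving at the top is at most $\psi(y+w_0)\bar w^{\gamma-1}$. The expected stopping time is at most $C\psi(y+w_0)\bar w^{1+\gamma}$. Markov's inequality gives

$$
\Pr\nolimits_y(\tau>d)\lesssim\omega_d(y):=\min\{1,(1+y)/\sqrt{1+d}\}.\tag{S.2}
$$

This bound is trivial if $y+w_0>\bar w$ or $d\le1$.

Split $[0,d]$ into thirds. Apply (S.2) to the first third, (S.1) to the second, and (S.2) in reversed time to the last. Paths with no jump in some third contribute at most $Ce^{-d/3}$. Thus

$$
k_{0,d}(y,z)\lesssim(1+d)^{-1/2}\omega_d(y)\omega_d(z).\tag{S.3}
$$

Let $\vartheta\in[0,1]$ and $p\ge0$ with $p+\vartheta\le1+\delta$. Then
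$$\int_0^\infty(1+z)^\vartheta\,\mathbb E\big[|z+J_t|^p;\,z+J_t<0\big]\,dz\lesssim1.$$
Since $\omega_t(z)\le(1+z)^\vartheta(1+t)^{-\vartheta/2}$, (S.3) yields

$$
\mathbb E_y\big[|Z_\tau|^p;\,\tau\in dt\big]\lesssim\omega_t(y)(1+t)^{-(1+\vartheta)/2}\,dt.\tag{S.4}
$$

The atom of $\rho_t$, of mass $e^{-t}$, obeys the same bound.

**Step 2: smooth test functions.** Let $d\ge1$. Call $u$ a *test function on $[0,d]$* if $u(t,\cdot)=H_{t,t_*}\phi$ with $|\phi|\le1$ and $t_*\ge d(1+\Lambda^{-6})$. It solves $\partial_tu+bu'+vu''/2=0$ with $u(t,0)=0$.

Rescale space by $\sqrt d/\Lambda^3$ and time by $d/\Lambda^6$. The equation is then uniformly parabolic, with coefficients bounded in Lipschitz norm. The interior and boundary Schauder estimates bound the local $C^{2+\delta,1+\delta/2}$ norm of such a solution by a constant times its supremum (Ladyzhenskaya, Solonnikov, and Ural'tseva, 1968, Theorem IV.10.1). Scaling back, for $t\in[0,d]$,

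$$
|u'|\lesssim d^{-1/2},\qquad|u''|\lesssim d^{-1},\qquad[u'']_\delta\lesssim d^{-1-\delta/2},\qquad|u'(t,0)-u'(0,0)|\lesssim\sqrt t/d,\tag{S.5}
$$

where $[\cdot]_\delta$ is the spatial Hölder seminorm. Extend $u$ to $y<0$ as $6u(t,-y)-8u(t,-2y)+3u(t,-3y)$. This preserves the bounds.

By Taylor's formula and the equation,
$$\big|\partial_tu(t,y)+\mathbb Eu(t,y+J_t)-u(t,y)\big|\lesssim d^{-1-\delta/2}\qquad(y\ge0).$$
Dynkin's formula gives

$$
\Big|K_{0,d}u(d,\cdot)(y)-u(0,y)+\mathbb E_y[u(\tau,Z_\tau);\tau\le d]\Big|\lesssim d^{-1-\delta/2}\,\mathbb E_y(\tau\wedge d).\tag{S.6}
$$

By (S.4) with $(p,\vartheta)=(1,\delta)$, we have $\mathbb E_y[|Z_\tau|;\tau\le d]\lesssim d^{(1-\delta)/2}$ uniformly in $y$. Therefore

$$
\sup_{y\ge0}\big|(K_{0,d}-H_{0,d})u(d,\cdot)(y)\big|\lesssim d^{-\delta/2}.\tag{S.7}
$$

**Step 3: the kernels.** Put $\Delta=k-h$. Let $\alpha(d)$ be the supremum of $\|K-H\|_{\infty\to\infty}$, and $\beta(d)$ the supremum of $\sqrt d\,|\Delta(y,z)|$, over all subintervals of length $d$.

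We first bound $\alpha$ crudely. Let $d\ge\Lambda^6$, $d''=d/\Lambda^6$ and $d'=d-d''$. Write

$$
K_{0,d}-H_{0,d}=(K_{0,d'}-H_{0,d'})H_{d',d}+K_{0,d'}(K_{d',d}-H_{d',d}).
$$

The first term has norm $\lesssim d^{-\delta/2}$ by (S.7). For the second, (S.1) shows that the position at time $d'$ lies in $[0,\sqrt d/\Lambda]$ with probability at most $C/\Lambda$. From a higher position, either process is killed during $[d',d]$ with probability at most $C/\Lambda^4$, by Doob's inequality.

It remains to compare the unkilled increments over $[d',d]$. Mollify a function $|\phi|\le1$ at scale $\epsilon\sqrt{d''}$. By (S.1), this changes either expectation by at most $C\epsilon+2e^{-d''}$. For the mollified function, the Taylor and Dynkin argument without killing gives a difference $\lesssim\epsilon^{-3}(d'')^{-\delta/2}$. Take $\epsilon=(d'')^{-\delta/8}$. Altogether,
$$\alpha(d)\le C/\Lambda+C\Lambda^\kappa d^{-\delta/8}.$$
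Hence $\alpha(d)\le1/4$ for all $d\ge d_0$, where $d_0\lesssim1$.

Now split an interval of length $2d$ into halves, indexed by $1$ and $2$. In terms of composition of kernels,

$$
\Delta=\Delta_1h_2+h_1\Delta_2+\Delta_1\Delta_2+e^{-d}(k_1+k_2).
$$

The function $h_{t,2d}(\cdot,z)=H_{t,3d/2}\,h_{3d/2,2d}(\cdot,z)$ is $Cd^{-1/2}$ times a test function on $[0,d]$. So (S.7) gives $|\Delta_1h_2|\lesssim d^{-(1+\delta)/2}$. Time reversal gives the same bound for $h_1\Delta_2$. Also $|\Delta_1\Delta_2|\le\alpha(d)\beta(d)/\sqrt d$. Thus, for $d\ge d_0$,

$$
(2d)^{\delta/2}\beta(2d)\le\tfrac12d^{\delta/2}\beta(d)+C\Lambda^\kappa .
$$

For $1\le d\le2d_0$ we have $\beta(d)\le C\lesssim d^{-\delta/2}$. Iteration gives the first of the two bounds

$$
\sup_{y,z}|\Delta_{0,d}(y,z)|\lesssim d^{-(1+\delta)/2},\qquad\sup_y|K_{0,d}1(y)-H_{0,d}1(y)|\lesssim d^{-\delta/2}.\tag{S.8}
$$

For the second, integrate the first over $|z-y|\le3\Lambda\sqrt d$. Both processes put mass at most $Cd^{-\delta/2}$ outside this set, by (A.1), Poisson and Gaussian tail bounds, and $\Lambda\ge d^\gamma$.

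**Step 4: the mean overshoot.** Put $U_d(y)=\mathbb E_y[|Z_\tau|;\tau\le d]$. Let $w_d(y)$ be the same quantity for the homogeneous process with jump law $Q_0$ and no drift. Put $w=w_\infty$, so that $w(0)=V(Q_0)$.

The homogeneous process satisfies the hypotheses on every interval $[0,\ell']$, with $\Lambda=C(\ell')^\gamma$. For small $\gamma$, (S.4) therefore gives $w(y)\le C(1+y)$, and in particular $V(Q_0)\le C$. The same argument bounds all $V(Q_t)$ and $\hat V(Q_t)$. With $r'=r/3$ and $d\ge r'$, (S.4) also gives

$$
|w(y)-w_{r'}(y)|+|U_d(y)-U_{r'}(y)|\lesssim(1+y)r^{-\delta/2},\qquad\sup_{y\ge0}w_{r'}(y)\lesssim r^{(1-\delta)/2}.
$$

Set $w_t(y)=|y|$ for $y<0$. For $y\ge0$ we have $\partial_tw_t(y)=\int\{w_t(y+e)-w_t(y)\}\,Q_0(de)$. Dynkin's formula for $w_{r'-t}(Z_t)$, stopped at $\tau$, gives

$$
U_{r'}(y)-w_{r'}(y)=\int_0^{r'}\!\!\int w_{r'-t}\,d(\rho_t*\nu_t)\,dt,\qquad\nu_t=\mathrm{Law}(J_t)-Q_0.\tag{S.9}
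$$

The measure $\nu_t$ has total mass zero, and $\|\nu_t\|_*\lesssim r^{-1/2}$ for $t\le r$. If $|b(t)|>1$, this bound is immediate because $\ell\le\Lambda^2$. By (S.1),
$$\|\pi_{t',t}*\nu_t\|\lesssim r^{-1/2}(1+t-t')^{-1/2}.$$
Use the first-passage decomposition
$$\rho_t=\rho_{t/2}*\pi_{t/2,t}-\mathbb E_y\big[\delta_{Z_\tau}*\pi_{\tau,t};\,t/2<\tau\le t\big].$$
With (S.2), and (S.4) for $(p,\vartheta)=(0,1)$, it gives

$$
\|\rho_t*\nu_t\|\lesssim\frac{1+y}{\sqrt r}\Big\{\frac1{1+t}+\int_{t/2}^t\frac{dt'}{(1+t')^{3/2}(1+t-t')^{1/2}}\Big\}\lesssim\frac{1+y}{\sqrt r\,(1+t)}.
$$

So the part of the inner integral in (S.9) over $[0,\infty)$ is $\lesssim(1+y)r^{-\delta/2}/(1+t)$. The part over $(-\infty,0)$ is at most $\{e^{-t}+\sup_zk_{0,t}(y,z)\}\|\nu_t\|_*$, which obeys the same bound by (S.3). Integrating in $t$, we obtain

$$
|U_d(y)-w(y)|\lesssim(1+y)r^{-\delta/2}\qquad(\ell/3\le d\le\ell).\tag{S.10}
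$$

**Step 5: starting at the boundary.** Let $u$ be a test function on $[0,d]$ with $d\ge\ell/3$. By (S.5) and the boundedness of $u'$ there,

$$
|u(0,y)-u'(0,0)y|\lesssim\frac{y^2}\ell,\qquad\big|u(\tau,Z_\tau)+u'(0,0)|Z_\tau|\big|\lesssim\frac{\sqrt\tau\,|Z_\tau|}\ell+\Big(\frac{|Z_\tau|}{\sqrt\ell}\Big)^{1+\delta}.
$$

Insert these bounds into (S.6). Use (S.4) with $(p,\vartheta)=(1,\delta)$ and $(1+\delta,0)$, the bound $\mathbb E_y(\tau\wedge d)\lesssim(1+y)\sqrt\ell$ from (S.2), and (S.10). The result is

$$
\big|K_{0,d}u(d,\cdot)(y)-\{y+w(y)\}\,u'(0,0)\big|\lesssim(1+y)^2\ell^{-1/2}r^{-\delta/2}.\tag{S.11}
$$

At $y=0$ the factor in braces is $V(Q_0)$. If there is an extra jump at time zero, integrate (S.11) over $y=J_0\ge0$. Since $Q_0$ is centered, conditioning on the first step gives
$$\int_{[0,\infty)}\{y+w(y)\}\,Q_0(dy)=\int_{\mathbb R} w\,dQ_0=w(0).$$
Replacing $Q_0$ by the law of $J_0$ changes the left side by $\lesssim\ell^{-1/2}$. So (S.11) holds with the factor $V(Q_0)$ for both ways of starting.

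**Step 6: conclusion.** Write
$$K_{0,\ell}1=K_{0,\ell/2}H_{\ell/2,\ell}1+K_{0,\ell/2}(K_{\ell/2,\ell}-H_{\ell/2,\ell})1.$$
Apply Step 5 to the first term, and (S.2) and (S.8) to the second. This proves the claims for $A$ and $B$. The bound on $B^*$ is part of (S.5).

For $q$, put $q_0=K_{0,\ell}\chi(0)$ and $\hat\rho=K_{2\ell/3,\ell}\chi$. The function $\hat\rho$ is the density, after time $\ell/3$, of the killed reversed process started with an extra jump. It is bounded, and its integral is $\lesssim\ell^{-1/2}$. Applying (S.8) on the middle third,

$$
\Big|q_0-\iint K_{0,\ell/3}(0,dy)\,h_{\ell/3,2\ell/3}(y,z)\,\hat\rho(z)\,dz\Big|\lesssim\ell^{-(3+\delta)/2}.
$$

Put $j_t(z)=\partial_yh_{0,t}(0,z)$. Apply Step 5 to $h_{t,2\ell/3}(\cdot,z)$, which is $C\ell^{-1/2}$ times a test function on $[0,\ell/3]$. The integral over $y$ equals $V(Q_0)j_{2\ell/3}(z)$, up to an error $\lesssim\ell^{-1}r^{-\delta/2}$ that is uniform in $z$.

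By (S.5), $h_{0,\ell/2}(y,z)\lesssim y/\ell$. Hence $0\le j_{\ell/2}\lesssim\ell^{-1}$, and dominated convergence gives
$$j_t(z)=\int j_{\ell/2}(z')\,h_{\ell/2,t}(z',z)\,dz'\qquad(t>\ell/2).$$
So on the last third, $j$ is a multiple $\lesssim\ell^{-1}$ of a test function for the reversed process. In particular $0\le q^*=\ell j_\ell'(0)\lesssim\ell^{-1/2}$. Step 5 in reversed time now gives

$$
\big|q_0-V(Q_0)\hat V(Q_\ell)\,j_\ell'(0)\big|\lesssim\ell^{-3/2}r^{-\delta/2}.
$$

Finally, since $\chi$ is bounded, Poisson tail bounds give

$$
|q-\ell q_0|\le\Lambda\sqrt\ell\,q_0+C\,\mathbb E\big[|\mathsf n+1-\ell|;\,|\mathsf n+1-\ell|>\Lambda\sqrt\ell\big]\lesssim\ell^{-1}.
$$

The last two displays prove the claim for $q$. ∎
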